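\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}
\allowdisplaybreaks

\title{\LARGE \bf Approximate preparation of pure states with real passive Hamiltonians and one local reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ oscillators with real beam-splitter couplings, no auxiliary modes, and one linear Lindblad operator on a fixed mode. For every pure target, we determine the least steady-state infidelity up to an absolute constant factor when the relaxation time is unrestricted. The known parametrization of the exactly preparable states remains approximately valid at purity $1-o(N^{-2})$, and this threshold is sharp. Beyond it, many more states are available. For a random state that complex couplings prepare exactly, with fixed nonzero squeezing and large $N$, real couplings achieve an optimal expected infidelity of order $(\ln N)/N+1/\ln\Lambda$. Here $\Lambda\ge N^5$ is the allowed relaxation time in units of the inverse damping rate.
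\end{abstract}

\section{Introduction}
A pure Gaussian state can be stabilized by a suitable choice of the Hamiltonian and the dissipation of a linear quantum system~\cite{KY}. A particularly economical scheme uses the master equation
\begin{align}\label{me}
\frac{d}{dt}\hat\rho=-i[\hat H,\hat\rho]+\hat L\hat\rho\hat L^*-\frac12\hat L^*\hat L\hat\rho-\frac12\hat\rho\hat L^*\hat L,
\end{align}
where $\hat H$ is passive and $\hat L$ acts on one mode~\cite{ZLV}. Ma, Woolley, Petersen and Yamamoto~\cite{MWPY} found all pure Gaussian steady states of~\eqref{me} when the couplings in $\hat H$ are real; see~\cite{MWPY2} for chains. Yanay and Clerk~\cite{YC} explained purity by a chiral symmetry, and Levitt and Gu\c{t}\u{a}~\cite{LG} related it to the transfer function. Zippilli and Vitali~\cite{ZV} showed that complex couplings give all states in which the modes are equally squeezed and the undamped ones are then mixed passively. For large $N$, this family has about twice the dimension of the family in~\cite{MWPY}.

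These classifications concern exactly pure steady states. The effect of imperfections was examined numerically in~\cite{YC,ZV}, but to our knowledge the approximately preparable states have not been determined. The systems with mixed steady states form subclass II of~\cite{MWPY}, and are not analyzed there. This paper shows how much they add.

First, we determine the optimal infidelity of every pure target up to an absolute factor, with no limit on the relaxation time. For the states of~\cite{ZV}, it is governed by a travelling salesman problem for the squeezing phases. Second, a steady state of purity $p$ has fidelity at least $p^{3N^2}$ with some state of~\cite{MWPY}, and the order $N^2$ is optimal. Third, at fixed nonzero squeezing, real couplings prepare a random state of~\cite{ZV} with expected infidelity tending to zero as $N\to\infty$, although with high probability its fidelity with every state of~\cite{MWPY} is exponentially small. For these targets we find the optimal order of the infidelity for every relaxation time of at least $N^5$ damping times.

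The constructions rotate the squeezing phase a little at each of many time scales. The rotations add linearly, while the resulting impurities add quadratically. Spreading a change over many scales is also the idea behind embezzling states~\cite{vDH}.

\textit{Notation.} For a matrix $A$, we write $\overline A$, $A^\top$ and $A^\dagger$ for its entrywise conjugate, transpose and conjugate transpose. Real and imaginary parts are entrywise. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\|A\|_{(k)}$ is the sum of the $k$ largest singular values. The first standard basis vector is $e$. A \emph{phase} is a complex number of modulus one. We put $m_r\triangleq\sinh r\cosh r$.

\section{Preliminaries}
Let $\hat a_j=(\hat q_j+i\hat p_j)/\sqrt2$, $1\le j\le N$, be the annihilation operators. Given $r\ge0$ and $M=M^\top\in\mathbb C^{N\times N}$ with $\|M\|\le1$, let $\hat\rho(r,M)$ be the zero-mean Gaussian state with
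\[
\langle\hat a_j^*\hat a_k\rangle=\delta_{jk}\sinh^2r,\qquad \langle\hat a_j\hat a_k\rangle=m_rM_{jk}.
\]
Its covariance matrix is
\begin{align}\label{cov}
V=\begin{bmatrix}V_{qq}&V_{qp}\\V_{pq}&V_{pp}\end{bmatrix}
=\frac{\cosh2r}{2}I+m_r\begin{bmatrix}\re M&\im M\\\im M&-\re M\end{bmatrix}.
\end{align}
The eigenvalues of the last block matrix are the singular values of $M$ and their negatives. Zero-mean Gaussian states satisfy $\tr(\hat\rho\hat\rho')=\det(V+V')^{-1/2}$~\cite{Ser}. In particular, the purity of $\hat\rho(r,M)$ is
\begin{align}\label{purity}
p=\det(I+4m_r^2W)^{-1/2},\qquad W\triangleq I-MM^\dagger,
\end{align}
and so
\begin{align}\label{purity2}
1+4m_r^2\tr W\le p^{-2}.
\end{align}
If $M=S$ is unitary, the state is pure and we denote it by $|r,S\rangle$. For a vector of phases $\lambda=(\lambda_1,\dots,\lambda_N)$ and a real orthogonal matrix $\mathcal Q$ of size $N-1$, define
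\[
S(\lambda,\mathcal Q)\triangleq\diag\big[\lambda_1,\;\mathcal Q^\top\diag[\lambda_2,\dots,\lambda_N]\mathcal Q\big].
\]
Every symmetric unitary matrix with eigenvector $e$ has this form, because its real and imaginary parts commute. The states $|r,S(\lambda,\mathcal Q)\rangle$ are those obtained with complex couplings in~\cite{ZV}.

The fidelity of $\hat\rho$ with a unit vector $\psi$ is $\langle\psi|\hat\rho|\psi\rangle$, and the infidelity is one minus this number. The square root of the infidelity satisfies the triangle inequality~\cite{GLN}.

\section{Constraints}
We adopt the constraints of~\cite{MWPY}, and label the damped mode by $1$.
\begin{enumerate}
\item[(i)] Up to a constant, $\hat H=\sum_{j,k}R_{jk}\hat a_j^*\hat a_k$ with $R=R^\top\in\mathbb R^{N\times N}$.
\item[(ii)] $\hat L=c_1\hat a_1-c_2\hat a_1^*$ with $c_1,c_2\in\mathbb C$.
\end{enumerate}
A \emph{system} will always mean a strictly stable system~\eqref{me} satisfying (i) and (ii).

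The mean of $\hat a$ has drift matrix $A=-iR-\frac\kappa2ee^\top$, where $\kappa=|c_1|^2-|c_2|^2$. Stability forces $\kappa>0$. Thus, up to an irrelevant phase, $\hat L=\sqrt\kappa(\cosh r\,\hat a_1-\zeta\sinh r\,\hat a_1^*)$ with $r\ge0$ and $|\zeta|=1$. The moment matrices $M_1=[\langle\hat a_k^*\hat a_j\rangle]$ and $M_2=[\langle\hat a_j\hat a_k\rangle]$ obey
\[
\dot M_1=AM_1+M_1A^\dagger+|c_2|^2ee^\top,\qquad
\dot M_2=AM_2+M_2A+\overline{c_1}c_2ee^\top.
\]
Put $b=\sqrt\kappa\,e$ and $u(t)=e^{At}b$. Since $A=A^\top$ and $A+\overline A=-bb^\top$, we have
\begin{align}\label{gram}
\int_0^\infty uu^\dagger dt=I,\qquad T\triangleq\int_0^\infty uu^\top dt,\qquad AT+TA=-bb^\top.
\end{align}
The Cauchy--Schwarz inequality gives $\|T\|\le1$, and the steady state is $\hat\rho(r,\zeta T)$. For a system we therefore write $W=I-TT^\dagger$. Note that $T$ does not depend on $r$ or $\zeta$.

\begin{lem}[\cite{MWPY}]\label{known}
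The set $\mathcal E_N$ of pure steady states of systems consists of the states $|r,S(\lambda,\mathcal Q)\rangle$ with $\lambda_{j+1}=-\lambda_j$ for all $j<N$.
\end{lem}

\begin{rmk}
This result is stated in~\cite{MWPY} in terms of the graph matrix $Z=i(I-S\tanh r)(I+S\tanh r)^{-1}$. Changing the sign of an eigenvalue of $S$ replaces the corresponding eigenvalue $z$ of $Z$ by $-1/z$. Diagonalizing the $2\times2$ blocks in~\cite{MWPY} gives Lemma~\ref{known}.
\end{rmk}

\begin{rmk}\label{rotate}
Call $R$ a \emph{chain} if it is tridiagonal and all $R_{j,j+1}\ne0$. Chains are stable for every $\kappa>0$. Indeed, an eigenvector of $A$ with an eigenvalue on the imaginary axis would be an eigenvector of $R$ with first entry zero, and a chain has none. Also, conjugating any $R$ by $\diag[1,\mathcal Q]$ conjugates $A$ and $T$ by the same matrix.
\end{rmk}

The function $\nu(t)\triangleq\|e^{At}\|_F^2$ satisfies $\nu'=-\|u\|^2$ and decreases from $N$ to $0$. We define the \emph{relaxation time} $\tau$ by $\nu(\tau)=1/4$, so that $\|e^{Ak\tau}\|_F\le2^{-k}$ for integers $k\ge1$. For a unit vector $\psi$, let
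\[
\varepsilon_\Lambda(\psi)\triangleq\inf\big\{1-\langle\psi|\hat\rho|\psi\rangle:\ \hat\rho\text{ is the steady state of a system with }\kappa\tau\le\Lambda\big\}.
\]
Both the Hamiltonian and the reservoir are optimized. We write $\varepsilon=\varepsilon_\infty$.

\section{Parametrization}
For $\lambda\in\mathbb C^N$, put
\[
\ell(\lambda)\triangleq\sum_{j=1}^{N-1}|\lambda_j+\lambda_{j+1}|^2.
\]
The condition in Lemma~\ref{known} is $\ell(\lambda)=0$. For $S=S(\lambda,\mathcal Q)$, let $\ell_*(S)$ be the minimum of $\ell$ over all orderings of $\lambda_2,\dots,\lambda_N$. The first theorem identifies this path cost as the price of leaving $\mathcal E_N$.

\begin{thm}\label{T1}
\leavevmode
\begin{enumerate}
\item[(a)] For any pure state $\psi$ of $N$ modes, Gaussian or not, let
\[
\delta(\psi)\triangleq\inf_{r,\lambda,\mathcal Q}\Big\{1-|\langle\psi|r,S(\lambda,\mathcal Q)\rangle|^2+m_r^2\ell(\lambda)\Big\},
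\]
where $\lambda$ ranges over vectors of phases. Then
\[
\tfrac1{30}\,\delta(\psi)\le\varepsilon(\psi)\le\tfrac{11}8\,\delta(\psi).
\]
\item[(b)] If $\psi=|r,S\rangle$ with $S=S(\lambda,\mathcal Q)$, then
\[
\tfrac1{200}\min\{1,m_r^2\ell_*(S)\}\le\varepsilon(\psi)\le\tfrac38\,m_r^2\ell_*(S).
\]
\end{enumerate}
\end{thm}

\begin{rmk}
The constants depend neither on $N$ nor on the squeezing. Hence a sequence of targets can be prepared with fidelity tending to one if and only if $\delta\to0$. This allows the phases $(-1)^j\lambda_j$ to drift through an angle of order one, at a cost $\ell(\lambda)$ of order $1/N$.
\end{rmk}

The second theorem gives the purity at which Lemma~\ref{known} stops being a good description. Let $f(\hat\rho)\triangleq\sup_{\chi\in\mathcal E_N}\langle\chi|\hat\rho|\chi\rangle$.

\begin{thm}\label{T2}
\leavevmode
\begin{enumerate}
\item[(a)] Every steady state $\hat\rho$ of purity $p$ satisfies $f(\hat\rho)\ge p^{3N^2}$.
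\item[(b)] For $N\ge2$, $r>0$ and $0<s\le N$, there is a chain with reservoir squeezing $r$ whose steady state satisfies
\[
p\ge1-\frac{2m_r^2s}{N^2},\qquad f(\hat\rho)\le(\cosh r)^{-s/32}.
\]
\item[(c)] If the quadratures are aligned with the reservoir, that is, $\zeta=1$, then every steady state satisfies
\[
\|V_{qp}\|_F\le\frac12\cot\Big(\frac\pi{4N}\Big)\sqrt{p^{-2}-1}.
\]
The constant is the best possible for every $N\ge1$ and $r>0$.
\end{enumerate}
\end{thm}

\begin{rmk}
By (a), $N^2(1-p)\to0$ forces $f\to1$. By (b), an impurity of order $N^{-2}$ does not, and any larger order permits $f\to0$. Part (c) is an exact quantitative form of the identity $V_{qp}=0$, which holds for pure steady states with $\zeta=1$.
\end{rmk}

The last theorem concerns typical targets. Squeeze all modes equally, and send the undamped ones through a random interferometer.

\begin{thm}\label{T3}
Fix $r>0$. Let $\psi=|r,S\rangle$ with $S=\diag[1,BB^\top]$, where $B$ is a Haar distributed unitary matrix of size $N-1$. There are positive constants $c,C,N_0$, depending only on $r$, such that the following hold for $N\ge N_0$.
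\begin{enumerate}
\item[(a)] With probability at least $1-e^{-cN^2}$, every state obtained from a state of $\mathcal E_N$ by phase shifts of the individual modes has fidelity at most $(\cosh r)^{-N/16}$ with $\psi$.
\item[(b)] For every $\Lambda$ with $N^5\le\Lambda\le\infty$,
\[
c\Big(\frac{\ln N}N+\frac1{\ln\Lambda}\Big)\le\mathbb E\,\varepsilon_\Lambda(\psi)\le C\Big(\frac{\ln N}N+\frac1{\ln\Lambda}\Big).
\]
The upper bound is achieved with $\|R\|\le CN\kappa$. The lower bound allows any $R$.
\end{enumerate}
\end{thm}

\begin{rmk}
For these targets, polynomial couplings and a polynomial relaxation time already give an expected infidelity that tends to zero. However, an expected infidelity $\epsilon$ requires $\Lambda\ge e^{c/\epsilon}$, whatever the coupling strengths. Part (a) shows that the gain over $\mathcal E_N$ does not come from redefining the phases of the modes.
\end{rmk}

The three theorems are proved in the Appendix.

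\section{Examples}
\begin{exam}
For $N\ge2$, consider the phases
\begin{align}\label{spiral}
\lambda_k^\circ=(-1)^{k-1}e^{i\pi(k-1)/N},\qquad1\le k\le N,
\end{align}
and let $S=S(\lambda^\circ,\mathcal Q)$ for any $\mathcal Q$. Since $\ell(\lambda^\circ)\le\pi^2/N$, Theorem~\ref{T1} gives $\varepsilon(|r,S\rangle)\le3\pi^2m_r^2/(8N)$. On the other hand, $\tr S^2=0$, so inequality~\eqref{far} below bounds the fidelity with $\mathcal E_N$ by $(\cosh r)^{-N/8}$. For $r=1/2$ and $N=200$, every pure steady state has fidelity below $0.05$ with this target, while some mixed steady state has fidelity above $0.99$.
\end{exam}

\begin{exam}
Let $N$ be divisible by four, and let each of $1,-1,i,-i$ occur $N/4$ times in $\lambda$. Every ordering places a real phase next to an imaginary one, and one such step suffices. Thus $\ell_*(S)=2$ and $\varepsilon(|r,S\rangle)\ge\min\{1,2m_r^2\}/200$. Complex couplings prepare this state exactly, whereas for fixed $r>0$ the error with real couplings stays bounded away from zero as $N$ grows.
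\end{exam}

\section{Conclusion}
For real passive Hamiltonians and one local reservoir, we have determined the best infidelity of every pure target up to an absolute factor. The exact parametrization is stable at impurity $o(N^{-2})$ and no further. Typical equally squeezed states can be approximated, at a cost in relaxation time that is exponential in the inverse error. Only the constant in Theorem~\ref{T2}(c) is claimed to be optimal. Auxiliary modes, additional losses and the range $\Lambda<N^5$ have not been treated.

\section{Appendix}
We begin with five lemmas. Takagi's factorization, weak majorization and the Hoffman--Wielandt inequality are used in their standard forms~\cite{HJ}.

\begin{lem}\label{overlap}
Let $S$ be symmetric and unitary, and let $\Phi$ be the fidelity of $\hat\rho(r,M)$ with $|r',S\rangle$. Put $W=I-MM^\dagger$ and
\[
Y=W+(M-S)(M-S)^\dagger,\qquad E=\sinh^2(r-r')I+m_r^2W+m_rm_{r'}Y.
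\]
Then $\Phi=\det(I+E)^{-1/2}$, and
\begin{gather}
\frac{\tr E}{2(1+\tr E)}\le1-\Phi\le\frac{\tr E}2,\label{ov1}\\
\Phi\le\big(\cosh(r+r')\big)^{-(\tr Y)/4}.\label{ov2}
\end{gather}
Moreover,
\begin{align}\label{far}
f(\hat\rho(r,M))\le(\cosh r)^{-h(M)/4},\qquad h(M)\triangleq\tfrac12\big(\|M\|_F^2-|\tr M^2|\big).
\end{align}
\end{lem}

\begin{proof}
By~\eqref{cov}, $\Phi^{-2}=\det(a^2I-M_0M_0^\dagger)$, where $a=\cosh(r+r')\cosh(r-r')$ and $M_0=m_rM+m_{r'}S$. Since $Y=2I-MS^\dagger-SM^\dagger$,
\[
M_0M_0^\dagger=(m_r+m_{r'})^2I-m_r^2W-m_rm_{r'}Y.
\]
The identity $m_r+m_{r'}=\sinh(r+r')\cosh(r-r')$ now gives the formula for $\Phi$. The bounds $1+\tr E\le\det(I+E)\le e^{\tr E}$ give~\eqref{ov1}.

Next, $0\le Y\le4I$ and $\sinh^2(r-r')+4m_rm_{r'}=\sinh^2(r+r')$. Hence $E\ge\frac14\sinh^2(r+r')Y$, and~\eqref{ov2} follows from $1+xy\ge(1+x)^y$ for $x\ge0$ and $0\le y\le1$.

Finally, a state of $\mathcal E_N$ has $S=\zeta J$ with $\zeta$ a phase and $J$ real. As $M$ is symmetric,
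\[
\tr Y\ge\|\im(\overline\zeta M)\|_F^2=\tfrac12\big(\|M\|_F^2-\re(\overline\zeta^2\tr M^2)\big)\ge h(M).
\]
This proves~\eqref{far}.
\end{proof}

For $r=r'$, Lemma~\ref{overlap} gives
\begin{align}\label{same}
2(1-\Phi)\le\tr E=m_r^2\big(2\tr W+\|M-S\|_F^2\big).
\end{align}

\begin{lem}\label{chain}
For any phases $w_1=1,w_2,\dots,w_{N+1}$, the matrix $\frac12\diag[w_1-w_2,\dots,w_N-w_{N+1}]$ is a limit of matrices $T$ of chains.
\end{lem}

\begin{proof}
Take $\kappa=2$. The set of limits is closed, so we may assume $w_2\ne1$. Then $w_2=-\overline z/z$ for some $z=1+ia$ with $a$ real, and $1/z=(1-w_2)/2$. For $N=1$, the choice $R=a$ gives $T=1/z$.

For $N>1$, let $R_0$ be a chain of size $N-1$, with matrices $A_0,T_0$ and first basis vector $e_0$. Put $R_1=R_0+ae_0e_0^\top$. For $\xi>0$, consider the chain $R$ below and partition its matrix $T$:
\[
R=\begin{bmatrix}a&\xi|z|e_0^\top\\\xi|z|e_0&\xi^2R_1\end{bmatrix},\qquad
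T=\begin{bmatrix}t&y^\top\\y&T_1\end{bmatrix}.
\]
The last equation in~\eqref{gram} becomes
\begin{align*}
zt+i\xi|z|e_0^\top y&=1,\\
zy+i\xi|z|(te_0+T_1e_0)+i\xi^2R_1y&=0,\\
|z|(e_0y^\top+ye_0^\top)+\xi(R_1T_1+T_1R_1)&=0.
\end{align*}
Because $\|T\|\le1$, the first two equations give
\[
t=1/z+O(\xi),\qquad y=-i\xi|z|z^{-1}(e_0/z+T_1e_0)+O(\xi^2).
\]
Substitute this into the third equation and use $\overline z+ia=1$. The result is $A_0T_1+T_1A_0=-2w_2e_0e_0^\top+O(\xi)$. Since $A_0$ is stable, $T\to\diag[(1-w_2)/2,\,w_2T_0]$ as $\xi\to0$. Now apply the induction hypothesis to the phases $w_j/w_2$, $j\ge2$.
\end{proof}

To obtain a converse, we associate phases with an arbitrary system. For real $\omega$, put
\[
\mathcal R(\omega)=(-i\omega I-A)^{-1},\qquad
v(\omega)=\mathcal R(\omega)b=\int_0^\infty e^{i\omega t}u(t)\,dt,\qquad
\theta(\omega)=1-b^\top v(\omega).
\]
We have $Av=-i\omega v-b$. Together with $\overline A=-A-bb^\top$, this gives $(i\omega I-\overline A)v=-\theta b$. Also $(i\omega I-\overline A)\overline v=b$. Therefore
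\begin{align}\label{real}
v=-\theta\overline v,\qquad|\theta|=1,\qquad\theta'=-iv^\top v=i\theta\|v\|^2.
\end{align}
If $\alpha_1,\dots,\alpha_N$ are the eigenvalues of $A$, the rank-one determinant formula gives $\theta(\omega)=\prod_j(i\omega-\overline{\alpha_j})/(i\omega+\alpha_j)$. Taking the logarithmic derivative, we find that
\begin{align}\label{mu}
d\mu\triangleq\frac{\|v\|^2}{2\pi}d\omega=\frac1\pi\sum_{j=1}^N\frac{|\re\alpha_j|}{|i\omega+\alpha_j|^2}\,d\omega
\end{align}
is a sum of $N$ Cauchy probability measures. For $\omega\ge0$, define
\[
n(\omega)=\mu(-\infty,-\omega)+\mu(\omega,\infty),\qquad d(\omega)=\mu(-\infty,-\omega)-\mu(\omega,\infty).
\]
Since $\theta(\pm\infty)=1$, equation~\eqref{real} gives $\theta(\pm\omega)=e^{i\pi(d(\omega)\mp n(\omega))}$. Define $\infty=\omega_1>\dots>\omega_{N+1}=0$ by $n(\omega_k)=k-1$. The \emph{phases of the system} are
\begin{align}\label{phases}
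w_k\triangleq\theta(\omega_k)=\theta(-\omega_k)=(-1)^{k-1}e^{i\pi d(\omega_k)},\qquad1\le k\le N.
\end{align}
The use of such level sets to produce orthogonal bases goes back to Clark~\cite{Clark}.

\begin{lem}\label{structure}
For every system there is a polynomial $F$ in $A$ with $Fb=b-Tb$. It satisfies
\[
FF^\dagger=W,\qquad T+F=S(w,\mathcal Q)
\]
for some real orthogonal $\mathcal Q$, where $w$ is given by~\eqref{phases}. Furthermore, $\ell(w)\le2\pi^2\tr W$.
\end{lem}

\begin{proof}
By~\eqref{gram}, $b$ is a cyclic vector for $A$, so $F$ exists. Write $\tilde b=b-Tb$. From~\eqref{gram} and its conjugate,
\[
AW+W\overline A=-bb^\top+bb^\top\overline T+Tbb^\top+T(A+\overline A)\overline T=-\tilde b\tilde b^\dagger.
\]
Thus $W=\int_0^\infty Fuu^\dagger F^\dagger dt=FF^\dagger$.

For $2\le k\le N$, let $x_k=v(\omega_k)-v(-\omega_k)$. Then
\[
b^\top x_k=0,\qquad x_k=-w_k\overline{x_k},\qquad A^2x_k=-\omega_k^2x_k+2i\omega_kb.
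\]
The last identity shows that $x_k\ne0$. Combined with the first identity and the symmetry of $A^2$, it also gives $x_l^\top x_k=0$ for $l\ne k$. By the second identity, $x_k$ is a multiple of a real vector. Hence $e,x_2,\dots,x_N$ can be rescaled to a real orthonormal basis.

Multiply $bb^\top=(i\omega I-A)T+T(-i\omega I-A)$ by $\mathcal R(-\omega)$ on the left and by $v(\omega)$ on the right. This gives
\[
Tv(\omega)=(1-\theta(\omega))v(-\omega)-\mathcal R(-\omega)Tb.
\]
Since $Fv(\omega)=\mathcal R(\omega)\tilde b$, we obtain
\[
(T+F)v(\omega)=-\theta(\omega)v(-\omega)+\big(\mathcal R(\omega)+\mathcal R(-\omega)\big)\tilde b.
\]
The last term is even in $\omega$, so $(T+F)x_k=w_kx_k$. Also $(T+F)e=e$. This proves that $T+F=S(w,\mathcal Q)$.

Finally, let $I_k=(\omega_{k+1},\omega_k)$ and $\Delta_k=d(\omega_{k+1})-d(\omega_k)$ for $1\le k\le N$. Then $\mu(-I_k)+\mu(I_k)=1$ and $\mu(-I_k)-\mu(I_k)=\Delta_k$. Plancherel's theorem gives $T=\frac1{2\pi}\int_{\mathbb R}v(\omega)v(-\omega)^\top d\omega$. By the Cauchy--Schwarz inequality on each $I_k$,
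\[
N-\tr W=\|T\|_F^2\le\|T\|_{(N)}\le2\sum_k\sqrt{\mu(I_k)\mu(-I_k)}
=\sum_k\sqrt{1-\Delta_k^2}\le N-\frac12\sum_k\Delta_k^2.
\]
As $|w_k+w_{k+1}|\le\pi|\Delta_k|$, the bound on $\ell(w)$ follows.
\end{proof}

\begin{lem}\label{imag}
Every system satisfies
\begin{align}\label{im1}
\|\im T\|_F\le\cot\big(\pi/(4N)\big)\sqrt{\tr W}.
\end{align}
If $\kappa\tau\le\Lambda$ and $1\le\Lambda<\infty$, then also
\begin{align}\label{im2}
\|\im T\|_F\le\sqrt N\big(3+\sqrt{\ln\Lambda}\big)\sqrt{\tr W}.
\end{align}
\end{lem}

\begin{proof}
Keep the notation $\tilde b=Fb$, and put
\[
g(t)=u(t)^\top\tilde b,\qquad G=\int_0^\infty g(t)e^{\overline At}dt.
\]
Then $G$ is symmetric, commutes with $\overline A$, and satisfies $Gb=\int\overline uu^\top\tilde b\,dt=\tilde b$. The invertible map $X\mapsto\overline AX+X\overline A$ sends $\overline T$ to $-bb^\top$, and $T$ to $bb^\top-bb^\top T-Tbb^\top$. It therefore sends both $\overline T-T$ and $G\overline T+\overline TG$ to $-\tilde bb^\top-b\tilde b^\top$. These two matrices are thus equal, and
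\[
\|\im T\|_F\le\|G\|_F.
\]
We estimate $G$ through the diagonal of the Hankel kernel $g(t+t')=u(t)^\top Fu(t')$, a device familiar from model reduction~\cite{GCP}.

Since $F$ is symmetric, it has a Takagi factorization $F=\sum_j\sigma_jy_jy_j^\top$, with orthonormal $y_j$ and $\sigma_1\ge\dots\ge\sigma_N\ge0$. Here $\|\sigma\|^2=\tr W$. We have
\[
|g(2t)|\le\sum_j\sigma_j|y_j^\top u(t)|^2,\qquad\|e^{2\overline At}\|_{(k)}\le\min\{k,\nu(t)\}.
\]
The second bound holds because $e^{\overline At}$ is a contraction and the trace norm of its square is at most $\|e^{\overline At}\|_F^2$. Change variables to $x=N-\nu(t)$, so that $dx=\|u\|^2dt$. By~\eqref{gram}, the measure $\sum_{j\le l}|y_j^\top u|^2dt$ has mass $l$, and its density with respect to $dx$ is at most one. Since $\min\{k,N-x\}$ is nonincreasing,
\[
\sum_{j\le l}\int_0^\infty|y_j^\top u|^2\min\{k,\nu\}\,dt\le\int_0^l\min\{k,N-x\}\,dx.
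\]
Multiply by $2(\sigma_l-\sigma_{l+1})$, where $\sigma_{N+1}=0$, and sum over $l$. We get
\[
\|G\|_{(k)}\le\sum_j\sigma_j\min\{2k,\,2(N-j)+1\}=\sum_{j>N-k}(\Gamma\sigma)_j,\qquad
(\Gamma\sigma)_j\triangleq\sigma_j+2\sum_{l<j}\sigma_l.
\]
So the singular values of $G$ are weakly majorized by $\Gamma\sigma$, and $\|G\|_F\le\|\Gamma\|\,\|\sigma\|$. It is known that $\|\Gamma\|=\cot(\pi/(4N))$~\cite{DS}. To see this directly, take $\beta=(2l-1)\pi/(4N)$ for $1\le l\le N$. Then $\Gamma$ maps $(\cos(2j-1)\beta)_j$ to $\cot\beta\,(\sin(2j-1)\beta)_j$, and the cosine and sine vectors each form an orthogonal basis with squared norms $N/2$. This proves~\eqref{im1}.

For~\eqref{im2}, use $\|G\|_F\le\sqrt N\int|g|\,dt$ and split the integral at $2/\kappa$ and $2\Lambda/\kappa$. The first part is at most $2\|F\|$, since $|g|\le\kappa\|F\|$. The last is at most $2\|F\|\nu(\Lambda/\kappa)\le\|F\|/2$, since $|g(2t)|\le\|F\|\,\|u(t)\|^2$. By~\eqref{gram},
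\[
\int_0^\infty t|g(t)|^2dt=\iint|u(t)^\top Fu(t')|^2dt\,dt'=\tr W.
\]
Hence the middle part is at most $\sqrt{\ln\Lambda}\sqrt{\tr W}$ by the Cauchy--Schwarz inequality.
\end{proof}

Lemma~\ref{chain} gives no control of the relaxation time. The next lemma does, for the phases~\eqref{spiral}. In it, $C$ denotes absolute constants.

\begin{lem}\label{fast}
Let $2\le K\le N$ with $N-K$ even. There is a chain such that
\[
\kappa\tau\le16N^42^K,\qquad\|R\|\le CN\kappa,\qquad\tr W\le C/K,\qquad\|w-\lambda^\circ\|^2\le C/N.
\]
\end{lem}

\begin{proof}
Any $N$ points in the open lower half-plane are the eigenvalues of $R-i\frac\kappa2ee^\top$ for some real chain $R$ and some $\kappa>0$~\cite{AT}. We may therefore prescribe the eigenvalues of $A$ in the open left half-plane.

\emph{The first $K$ eigenvalues.} Put $\vartheta=\pi/(2K)$ and $\alpha_j=-2^{-j}e^{-i\vartheta}$ for $1\le j\le K$. The contribution of $\alpha_j$ to~\eqref{mu} has density $2^j\phi(2^j\omega)$, where
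\[
\phi(x)=\frac{\cos\vartheta}{\pi(1+2x\sin\vartheta+x^2)}.
\]
The masses of $\phi$ on the two half-lines differ by $2\vartheta/\pi=1/K$. Thus
\[
\phi_+(x)=\phi(-x)+\phi(x),\qquad
\phi_-(x)=K\big(\phi(-x)-\phi(x)\big)=\frac{2Kx\sin2\vartheta}{\pi(1+2x^2\cos2\vartheta+x^4)}
\]
are probability densities on $(0,\infty)$. As $\vartheta\le\pi/4$, both are at most $C/(1+x^2)$. Their integrals over $(x,\infty)$ therefore differ by at most $C\min\{x,1/x\}$. The contributions of these $K$ eigenvalues to $n$ and $d$ are
\[
n_1(\omega)=\sum_{j=1}^K\int_{2^j\omega}^\infty\phi_+,\qquad d_1(\omega)=\frac1K\sum_{j=1}^K\int_{2^j\omega}^\infty\phi_-.
\]
Summing two geometric series gives $|n_1-Kd_1|\le C$. Moreover, $d_1$ decreases strictly from $1$ to $0$, with $|d_1'|\le C2^K$ and $d_1(\omega)\le C/\omega$.

\emph{The remaining eigenvalues.} Put $N'=(N-K)/2$ and $\gamma=2^{-K}N^{-2}$. Choose the eigenvalues $-\gamma\pm i\Omega_j$, where $d_1(\Omega_j)=(j-\frac12)/N'$ for $1\le j\le N'$. Each pair contributes an even measure to $\mu$, so $d=d_1$. By the tail bound for the Cauchy distribution, the contribution of the $j$th pair to $n(\omega)$ differs from $2\cdot\mathbf1_{\{\Omega_j>\omega\}}$ by at most $2\min\{1,\gamma/|\Omega_j-\omega|\}$. The $\Omega_j$ are at least $1/(CN2^K)$ apart, so these errors sum to at most $C(1+\gamma2^KN\ln N)$, which is bounded. The number of $j$ with $\Omega_j>\omega$ is within $\frac12$ of $N'd(\omega)$. Consequently $|n-Nd|\le C$. By~\eqref{phases}, $|w_k-\lambda_k^\circ|\le C/N$ for every $k$.

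\emph{Impurity.} The eigenvalues are distinct and $b$ is cyclic, so $u(t)=P\,[e^{\alpha_1t}\;\cdots\;e^{\alpha_Nt}]^\top$ with $P$ invertible. By~\eqref{gram},
\[
T=-P\big[(\alpha_j+\alpha_k)^{-1}\big]P^\top,\qquad I=-P\big[(\alpha_j+\overline{\alpha_k})^{-1}\big]P^\dagger.
\]
Cauchy's determinant formula gives
\[
\det(I-W)=|\det T|^2=\prod_{j,k}\frac{|\alpha_j+\overline{\alpha_k}|^2}{|\alpha_j+\alpha_k|^2};
\]
compare the formula for subspace angles in~\cite{DD}. Each factor is symmetric in $j,k$, and for fixed $j$ its product over a conjugate pair is one. Only $j,k\le K$ remain. These factors equal $1-x_{jk}$, where
\[
x_{jk}=\frac{4\cdot2^{-j-k}\sin^2\vartheta}{(2^{-j}+2^{-k})^2}\le\min\big\{\tfrac12,\;4\cdot2^{-|j-k|}\vartheta^2\big\}.
\]
Hence $\tr W\le-\ln\det(I-W)\le2\sum x_{jk}\le24K\vartheta^2=6\pi^2/K$.

\emph{Time and coupling strength.} We have $\kappa=2\sum_j|\re\alpha_j|\in[\frac12,4]$. All $|\re\alpha_j|\ge\gamma$, so $\|v\|^2\le2N/\gamma$ by~\eqref{mu}. Differentiating $v^\top v=-\theta\|v\|^2$ and using~\eqref{real} gives $\im(v^\dagger v')=\|v\|^4/2$. By Plancherel's theorem,
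\[
\frac\tau4\le\int_0^\infty\nu\,dt=\int_0^\infty t\|u\|^2dt=\frac1{2\pi}\int_{\mathbb R}\im(v^\dagger v')\,d\omega=\frac12\int\|v\|^2d\mu\le\frac{N^2}\gamma.
\]
This bounds $\kappa\tau$. Finally, $d_1(\omega)\le C/\omega$ gives $\Omega_j\le CN/j$, so $\|R\|_F^2=\kappa^2/4-\re\sum_j\alpha_j^2\le CN^2$.
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{T1}}}
\begin{proof}
\emph{Upper bounds.} Let $S=S(\lambda,\mathcal Q)$ and put $\lambda_{N+1}=-\lambda_N$. Apply Lemma~\ref{chain} to $w_j=\lambda_j/\lambda_1$, take $\zeta=\lambda_1$, and rotate as in Remark~\ref{rotate}. The matrices $\zeta T$ then approach a matrix $M$ with the eigenvectors of $S$ and eigenvalues $(\lambda_j-\lambda_{j+1})/2$. For this matrix, $\tr W=\|M-S\|_F^2=\ell(\lambda)/4$. By~\eqref{same},
\[
\varepsilon(|r,S\rangle)\le\tfrac38m_r^2\ell(\lambda).
\]
Reordering $\lambda_2,\dots,\lambda_N$ only changes $\mathcal Q$, so the upper bound in (b) follows. If $\psi$ has infidelity $x$ with $|r,S\rangle$, the triangle and Cauchy--Schwarz inequalities give
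\[
\varepsilon(\psi)\le\Big(\sqrt x+\sqrt{3m_r^2\ell(\lambda)/8}\Big)^2\le\tfrac{11}8\big(x+m_r^2\ell(\lambda)\big).
\]
This is the upper bound in (a).

\emph{Lower bound in (a).} Let a steady state $\hat\rho(r,\zeta T)$ have infidelity $x$ with $\psi$. The vacuum shows that $\delta(\psi)\le1$, so we may assume $x\le1/30$. Then $p\ge(1-x)^2$ and $(1-x)^{-4}\le1+4.4x$. Hence $m_r^2\tr W\le1.1x$ by~\eqref{purity2}. Take $\chi=|r,S(\zeta w,\mathcal Q)\rangle$ from Lemma~\ref{structure}. By~\eqref{same}, its infidelity with the steady state is at most $\frac32m_r^2\tr W\le1.65x$. Also $m_r^2\ell(\zeta w)\le2.2\pi^2x$. Therefore
\[
\delta(\psi)\le\big((1+\sqrt{1.65})^2+2.2\pi^2\big)x\le30x.
\]

\emph{Lower bound in (b).} Write the target as $|r',S\rangle$, and apply Lemma~\ref{overlap} to any steady state $\hat\rho(r,\zeta T)$. The Hoffman--Wielandt inequality for the lower diagonal blocks gives an ordering of $\lambda_2,\dots,\lambda_N$ with
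\[
\|\lambda-\zeta w\|\le\|S-\zeta(T+F)\|_F\le\|S-\zeta T\|_F+\sqrt{\tr W}.
\]
The function $\sqrt\ell$ is a seminorm bounded by twice the Euclidean norm. By Lemma~\ref{structure},
\[
\ell_*(S)\le\big((\sqrt2\pi+2)\sqrt{\tr W}+2\|S-\zeta T\|_F\big)^2\le46\tr Y.
\]
Put $y=\min\{1,m_{r'}^2\ell_*(S)\}$. If $m_r\ge m_{r'}/2$, it follows that $\tr E\ge y/92$. Otherwise
\[
m_{r'}/2<m_{r'}-m_r=\cosh(r+r')\sinh(r'-r)\le\sqrt{1+4m_{r'}^2}\,\sinh(r'-r),
\]
so $\sinh^2(r-r')\ge\min\{1,m_{r'}^2\}/20$. Since $\ell_*(S)\le4N$, we get $\tr E\ge y/80$. In both cases~\eqref{ov1} gives $1-\Phi\ge y/186$.
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{T2}}}
\begin{proof}
(a) Let $J$ be obtained from $T+F=S(w,\mathcal Q)$ by replacing each $w_k$ by $(-1)^{k-1}$. Then $|r,\zeta J\rangle\in\mathcal E_N$. Since $w_1=1$, the Cauchy--Schwarz inequality gives $|w_k-(-1)^{k-1}|^2\le(k-1)\ell(w)$. By Lemma~\ref{structure},
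\[
\|T-J\|_F\le\big(1+\pi\sqrt{N(N-1)}\big)\sqrt{\tr W}\le\pi N\sqrt{\tr W}.
\]
Thus $\tr E\le12N^2m_r^2\tr W$ in~\eqref{same}. The arithmetic--geometric mean inequality, Bernoulli's inequality and~\eqref{purity2} give
\[
\Phi^{-2}=\det(I+E)\le(1+12Nm_r^2\tr W)^N\le(1+4m_r^2\tr W)^{3N^2}\le p^{-6N^2}.
\]

(b) For $\sigma\in\mathbb R^N$, apply Lemma~\ref{chain} to $w_k=(-1)^{k-1}\exp(2i\sum_{j<k}\sigma_j)$. It shows that
\begin{align}\label{family}
M_\sigma=\diag\big[(-1)^{j-1}e^{i(\Gamma\sigma)_j}\cos\sigma_j\big]_{j=1}^N
\end{align}
is a limit of matrices $T$ of chains. Take every $\sigma_j$ equal to $\vartheta=\sqrt{s/N^3}\le1/N$. By~\eqref{purity}, the purity of $\hat\rho(r,M_\sigma)$ is
\[
(1+4m_r^2\sin^2\vartheta)^{-N/2}>1-2m_r^2s/N^2.
\]
Since $\sum_j\cos(2(2j-N-1)\vartheta)=\sin(2N\vartheta)/\sin(2\vartheta)>0$,
\[
h(M_\sigma)=\cos^2\vartheta\sum_j\sin^2\big((2j-N-1)\vartheta\big)\ge\frac34\cdot\frac7{10}\cdot\frac{N(N^2-1)}3\vartheta^2>\frac s8.
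\]
Here we used $\sin^2x\ge0.7x^2$ for $|x|\le1$. Both strict inequalities persist for a chain whose matrix $T$ is close enough to $M_\sigma$. Now apply~\eqref{far}.

(c) For $\zeta=1$ we have $V_{qp}=m_r\im T$, so the inequality follows from~\eqref{im1} and~\eqref{purity2}. For sharpness, choose a real unit vector $\sigma$ with $\|\Gamma\sigma\|=\|\Gamma\|$. As $\xi\downarrow0$, the states $\hat\rho(r,M_{\xi\sigma})$ from~\eqref{family} satisfy
\[
\|V_{qp}\|_F=m_r\xi\|\Gamma\|+O(\xi^3),\qquad\sqrt{p^{-2}-1}=2m_r\xi+O(\xi^3).
\]
Each of them is a limit of steady states, so the constant cannot be reduced.
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{T3}}}
The matrix $BB^\top$ has the law of the circular orthogonal ensemble of size $N_1=N-1$. This law is invariant under multiplication by a phase. We use three known facts.
\begin{enumerate}
\item[(F1)] If a real function of $B$ is $L$-Lipschitz in the Frobenius norm, the probability that it exceeds its mean by $t$ is at most $\exp(-(N_1-2)t^2/(24L^2))$~\cite[Theorem~5.17]{Meckes}.
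\item[(F2)] If $\mathcal N$ counts the eigenvalues of $BB^\top$ in a fixed half-circle, then $(\mathcal N-N_1/2)/\sqrt{\ln N_1}$ converges in law to a centered normal variable of variance $2/\pi^2$~\cite[Theorem~1.2]{Killip}.
\item[(F3)] For all $k\ge1$, $\mathbb E|\tr(BB^\top)^k|^2\le2\min\{k,N_1\}$. This follows from the exact formula in~\cite[Eq.~(48)]{Haake}.
\end{enumerate}

\begin{proof}
Throughout, $N$ is large, and the positive constants $c,C$ may change from line to line.

(a) For a diagonal unitary matrix $D$ of size $N_1$, put $g_D(B)=\re\tr(DBB^\top D)^2$. This function is $4\sqrt{N_1}$-Lipschitz. Its mean is zero, because $B\mapsto e^{i\pi/4}B$ changes its sign. Apply (F1) to the $100^{N_1}$ matrices $D$ whose diagonal entries are hundredth roots of unity. With probability at least $1-e^{-cN^2}$, all of them satisfy $g_D\le N_1/4$. Since $|g_D-g_{D'}|\le4N_1\|D-D'\|$, we then have $g_D\le0.38N_1$ for every $D$. Moreover, $\|\im(DBB^\top D)\|_F^2=(N_1-g_D)/2$. Hence, on this event,
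\begin{align}\label{event}
\|\im(DSD)\|_F^2\ge N/4\quad\text{for every diagonal unitary $D$ of size $N$.}
\end{align}
A phase-shifted state of $\mathcal E_N$ has the form $|r',DJD\rangle$ with $J$ real. By~\eqref{event}, $\|S-DJD\|_F^2\ge N/4$, and~\eqref{ov2} proves (a).

(b) \emph{The lower bound $c/\ln\Lambda$.} Suppose that $\Lambda<\infty$ and that~\eqref{event} holds. For any system with $\kappa\tau\le\Lambda$, inequality~\eqref{im2} gives
\[
\sqrt N/2\le\|\im(\overline\zeta S)\|_F\le\|\im T\|_F+\|\zeta T-S\|_F\le\sqrt N\big(4+\sqrt{\ln\Lambda}\big)\sqrt{\tr Y}.
\]
Thus $\tr Y\ge c/\ln\Lambda$. By~\eqref{ov2}, the fidelity is at most $(\cosh r)^{-c/\ln\Lambda}$, whatever the reservoir squeezing. So $\varepsilon_\Lambda(\psi)\ge c/\ln\Lambda$ on this event.

\emph{The lower bound $c(\ln N)/N$.} Let $\lambda_j$ be the eigenvalues of $S$, and put
\[
\eta(\varphi)=\sum_j\sgn\im(e^{-i\varphi}\lambda_j).
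\]
By (F2) and phase invariance, there is $c_0>0$ such that $\mathbb P(|\eta(\varphi)|\le c_0\sqrt{\ln N})\le1/4$ for every $\varphi$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ the set of such $\varphi\in[0,2\pi)$ has measure at most $\pi$. In that case $\int_0^{2\pi}|\eta|\ge\pi c_0\sqrt{\ln N}$.

For two phases $\lambda,\lambda'$, the sum of the two corresponding sign functions has $L^1$ norm equal to four times the arc distance from $\lambda$ to $-\lambda'$. This is at most $2\pi|\lambda+\lambda'|$. Group an optimal ordering into consecutive pairs, with at most one eigenvalue left over. We obtain
\[
\int_0^{2\pi}|\eta|\,d\varphi\le2\pi\big(1+\sqrt{N\ell_*(S)}\big).
\]
Hence $\ell_*(S)\ge c(\ln N)/N$ with probability at least $1/2$. Theorem~\ref{T1}(b) and $\varepsilon_\Lambda\ge\varepsilon$ give the bound. Averaging the two lower bounds proves the left inequality in (b).

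\emph{Upper bound.} Let $0=\varphi_0\le\dots\le\varphi_{N-1}<2\pi$ be the eigenangles of $S$, where $\varphi_0$ belongs to $e$. Put $\beta_j=\varphi_j-2\pi j/N$, and let $\beta_*$ be their average. Watson's identity~\cite{Watson} reads
\[
\sum_{k\ge1}\frac{|\tr S^k|^2}{k^2}=\frac{\pi^2}6+\frac N2\sum_j(\beta_j-\beta_*)^2.
\]
It follows by summing $\sum_kk^{-2}\cos kx=\pi^2/6-\pi|x|/2+x^2/4$ over all differences $x=\varphi_j-\varphi_l$. By (F3) and phase invariance, $\mathbb E|\tr S^k|^2\le1+2\min\{k,N\}$. Therefore $\mathbb E\sum_j(\beta_j-\beta_*)^2\le C(\ln N)/N$.

Let $\lambda$ list the eigenvalues in the index order $0,\lceil N/2\rceil,1,\lceil N/2\rceil+1,\dots$. Write $S=S(\lambda,\mathcal Q)$ and $\zeta=e^{i\beta_*}$. The $N$th roots of unity, listed in this order, differ from~\eqref{spiral} by at most $\pi/N$ in each entry. Thus
\[
\mathbb E\|\lambda-\zeta\lambda^\circ\|^2\le C(\ln N)/N.
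\]
Let $K\le N$ be the largest integer with $N-K$ even and $16N^42^K\le\Lambda$. Since $\Lambda\ge N^5$, we have $K\ge2$ and $K\ge c\min\{N,\ln\Lambda\}$. Take the chain of Lemma~\ref{fast}, and rotate it as in Remark~\ref{rotate} so that $T+F=S(w,\mathcal Q)$ with the same $\mathcal Q$ as the target. The rotation preserves $\kappa$, $\tau$, $\|R\|$ and $\tr W$. Choose the reservoir parameters $r$ and $\zeta$. Then
\[
\|\zeta T-S\|_F\le\sqrt{\tr W}+\|w-\lambda^\circ\|+\|\zeta\lambda^\circ-\lambda\|.
\]
By~\eqref{same} and Lemma~\ref{fast}, the expected infidelity is at most $C(1/K+(\ln N)/N)$. This gives the right inequality in (b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{KY} K. Koga and N. Yamamoto, ``Dissipation-induced pure Gaussian state,'' \emph{Phys. Rev. A}, vol.~85, 022103, 2012.
\bibitem{ZLV} S. Zippilli, J. Li, and D. Vitali, ``Steady-state nested entanglement structures in harmonic chains with single-site squeezing manipulation,'' \emph{Phys. Rev. A}, vol.~92, 032319, 2015.
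\bibitem{MWPY} S. Ma, M. J. Woolley, I. R. Petersen, and N. Yamamoto, ``Pure Gaussian quantum states from passive Hamiltonians and an active local dissipative process,'' arXiv:1608.02698, 2016.
\bibitem{MWPY2} S. Ma, M. J. Woolley, I. R. Petersen, and N. Yamamoto, ``Pure Gaussian states from quantum harmonic oscillator chains with a single local dissipative process,'' \emph{J. Phys. A}, vol.~50, 135301, 2017.
\bibitem{YC} Y. Yanay and A. A. Clerk, ``Reservoir engineering of bosonic lattices using chiral symmetry and localized dissipation,'' \emph{Phys. Rev. A}, vol.~98, 043615, 2018.
\bibitem{LG} M. Levitt and M. Gu\c{t}\u{a}, ``Identification of single-input-single-output quantum linear systems,'' \emph{Phys. Rev. A}, vol.~95, 033825, 2017.
\bibitem{ZV} S. Zippilli and D. Vitali, ``Dissipative engineering of Gaussian entangled states in harmonic lattices with a single-site squeezed reservoir,'' \emph{Phys. Rev. Lett.}, vol.~126, 020402, 2021.
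\bibitem{vDH} W. van Dam and P. Hayden, ``Universal entanglement transformations without communication,'' \emph{Phys. Rev. A}, vol.~67, 060302, 2003.
\bibitem{Ser} A. Serafini, \emph{Quantum Continuous Variables}. CRC Press, 2017.
\bibitem{GLN} A. Gilchrist, N. K. Langford, and M. A. Nielsen, ``Distance measures to compare real and ideal quantum processes,'' \emph{Phys. Rev. A}, vol.~71, 062310, 2005.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.
\bibitem{Clark} D. N. Clark, ``One dimensional perturbations of restricted shifts,'' \emph{J. Analyse Math.}, vol.~25, pp.~169--191, 1972.
\bibitem{GCP} K. Glover, R. F. Curtain, and J. R. Partington, ``Realisation and approximation of linear infinite-dimensional systems with error bounds,'' \emph{SIAM J. Control Optim.}, vol.~26, pp.~863--898, 1988.
\bibitem{DS} E. B. Davies and B. Simon, ``Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle,'' \emph{J. Approx. Theory}, vol.~141, pp.~189--213, 2006.
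\bibitem{AT} Yu. Arlinski\u{\i} and E. Tsekanovski\u{\i}, ``Non-self-adjoint Jacobi matrices with a rank-one imaginary part,'' \emph{J. Funct. Anal.}, vol.~241, pp.~383--438, 2006.
\bibitem{DD} K. De Cock and B. De Moor, ``Subspace angles between ARMA models,'' \emph{Systems Control Lett.}, vol.~46, pp.~265--270, 2002.
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{Killip} R. Killip, ``Gaussian fluctuations for $\beta$ ensembles,'' \emph{Int. Math. Res. Not.}, 2008; arXiv:math/0703140.
\bibitem{Haake} F. Haake, M. Ku\'s, H.-J. Sommers, H. Schomerus, and K. \.Zyczkowski, ``Secular determinants of random unitary matrices,'' \emph{J. Phys. A}, vol.~29, pp.~3641--3658, 1996; arXiv:chao-dyn/9603006.
\bibitem{Watson} G. S. Watson, ``Goodness-of-fit tests on a circle,'' \emph{Biometrika}, vol.~48, pp.~109--114, 1961.
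\end{thebibliography}

\end{document}
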